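\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,dsfont,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rmq}[theorem]{Remark}
\numberwithin{equation}{section}
\def\d{\mathrm{d}}
\def\e{\mathrm{e}}
\def\A{\mathbf{A}}
\def\x{\mathbf{x}}

\title[Logarithmic convexity with arbitrary heat reservoirs]{Logarithmic convexity and impulsive controllability for the 1-D heat equation with an arbitrary distribution of heat reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A dynamic boundary condition for the 1-D heat equation is an atom of the heat capacity at an end of the bar. In this paper, the heat capacity is any finite measure $m$ with full support. We prove that the logarithmic convexity estimate at a single time holds on every Borel set $\omega$ of positive optical length $\int_\omega\sqrt{\d m/\d x}\,\d x$, with explicit constants that involve no regularity of $m$. When $m$ is not purely singular, we characterize all Borel sets on which the estimate holds, and we show that positive optical length is also necessary for finite unions of open intervals. As an application, one impulse gives approximate controllability unless $m|_\omega$ is carried by a finite set. For finite unions of open intervals whose complement has positive optical length, we bound the cost from both sides. Examples show that it can grow faster than every power of the inverse accuracy.
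\end{abstract}

\maketitle

\section{Introduction and main results}

An impulse control acts at one instant. Its efficiency therefore depends on how much a single temperature profile, seen on a part of the body, reveals about the rest. Chorfi, El Guermai, Maniar and Zouhair \cite{CGMZ} studied this for a homogeneous bar whose two ends exchange heat with a liquid. We ask what becomes of their result when such reservoirs are placed anywhere along the bar, in any number and with any sizes.

We thus consider the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
&m\,\partial_t\psi-\partial_{xx}\psi=0, &&\quad x\in[a,b],\ t\in(0,T)\setminus\{\tau\},\\
&\psi(x,\tau)=\psi(x,\tau^-)+\mathds{1}_\omega(x)h(x), &&\quad x\in[a,b],\\
&\partial_x\psi(a^-,t)=\partial_x\psi(b^+,t)=0, &&\quad t\in(0,T)\setminus\{\tau\},\\
&\psi(x,0)=\psi^0(x), &&\quad x\in[a,b],
\end{aligned}\right.
\end{equation}
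where the heat capacity $m$ is a finite positive Borel measure with support $[a,b]$, $\omega\subset[a,b]$ is a Borel set, $\tau\in(0,T)$ and $h\in L^2(\omega,m)$. The norms of $L^2([a,b],m)$ and $L^2(\omega,m)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_\omega$.

Let us explain the model. The first equation is the balance of heat, read as an equality of measures. A reservoir at the point $y$ is an atom of $m$, and there the equation becomes
\[
m(\{y\})\,\partial_t\psi(y,t)=\partial_x\psi(y^+,t)-\partial_x\psi(y^-,t).
\]
The third line says that no heat leaves the bar and its reservoirs. For $m=\d x+\delta_a+\delta_b$ we recover the dynamic boundary conditions of \cite{CGMZ}. For this measure and a nonempty open set $\omega\Subset(a,b)$, it is proved there that
\begin{equation}\label{LC}
\|u(T)\|\le\left(\mu\,\e^{K/T}\|u(T)\|_\omega\right)^{\beta}\|u(0)\|^{1-\beta}
\end{equation}
for all $T>0$ and all solutions $u$ without control. We say that \eqref{LC} \emph{holds on} $\omega$ when this is true for some $\mu,K>0$ and $\beta\in(0,1)$ independent of $T$ and $u$.

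The proof in \cite{CGMZ}, like that of the multi-dimensional result \cite{CGMZ2}, uses the Carleman commutator approach \cite{Ph}. The estimate is equivalent to a spectral inequality, see \cite{PWX}. In one dimension, spectral inequalities are known for measurable coefficients bounded from above and away from zero. They were obtained through quasiconformal mappings, for open sets in \cite{AE}, for sets of positive measure in \cite{ApE}, and for sets of positive Hausdorff dimension in \cite{ZhY}; see also \cite{BT}. Power-type degeneracies are treated in \cite{BP}, and bounded space-time potentials in \cite{ZhX}. For controls acting over a time interval, null controllability is known for densities in $L^p$, $p>1$, in \cite{MRR}, and with one interior point mass in \cite{HM}. These last results give no estimate at a single time. We are not aware of such an estimate for general integrable densities or general measures.

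By scaling space and time, we assume from now on that
\[
[a,b]=I:=[0,1],\qquad m(I)=1,\qquad \operatorname{supp}m=I.
\]
Let $\rho$ be the density of the absolutely continuous part of $m$. Following the theory of strings \cite{KK}, we consider the \emph{optical length} of $\omega$, together with a version of it at resolution $n$:
\[
\ell(\omega)=\int_\omega\sqrt\rho\,\d x,\qquad
\ell_n(\omega)=\inf\sum_{i=1}^n\sqrt{|J_i|\,m(\omega\cap J_i)}.
\]
The infimum runs over all nodes $0=x_0\le\dots\le x_n=1$, with $J_i=(x_{i-1},x_i)$. We also need the monomials attached to $m$,
\begin{equation}\label{mon}
\varphi_0=1,\qquad\varphi_1(x)=x,\qquad\varphi_{k+2}(x)=\int_I(x-y)_+\,\varphi_k(y)\,\d m(y),
\end{equation}
and their determinants $V_N(\x)=\det(\varphi_{j-1}(x_i))_{i,j=1}^N$. Set $V_0=Z_0=1$ and
\[
Z_N=\int_{\{\x\in\omega^N:\ x_1<\dots<x_N\}}V_N\,\d m^{\otimes N},\qquad
d_n(\omega)=4n\,Z_{2n}^{\frac1{2n(n+1)}}.
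\]
The numbers $d_n(\omega)$ are analogues of Fekete's approximations to the transfinite diameter.

Our first main result needs no further assumption on $m$.

\begin{theorem}\label{thm1}
Assume that $m|_\omega$ is not carried by a finite set, and let $C_0=1000$. Then $d_n(\omega)\ge\ell_{4n}(\omega)>0$ for all $n\ge1$. For every $T>0$ and every integer $n\ge C_0/T$, the solutions without control satisfy
\begin{equation}\label{main}
\|u(T)\|_\infty\le\left(\frac{C_0}{d_n(\omega)}\right)^{2n}\int_\omega|u(T)|\,\d m+\e^{-n^2T/C_0}\|u(0)\|.
\end{equation}
If $\ell(\omega)>0$, then \eqref{LC} holds on $\omega$ for every $\beta\in(0,1)$, with
\begin{equation}\label{const}
\mu=2^{1/\beta}\e^{\gamma},\qquad K=C_0\left(\gamma+\frac{\beta\gamma^2}{4(1-\beta)}\right),\qquad\gamma=2\log\frac{C_0}{\ell(\omega)}.
\end{equation}
\end{theorem}

The second one determines the sets on which \eqref{LC} holds.

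\begin{theorem}\label{thm2}
Assume that $m$ is not purely singular, that is, $\ell(I)>0$.
\begin{itemize}
\item[(i)] The estimate \eqref{LC} holds on a Borel set $\omega$ if and only if $\inf_nd_n(\omega)>0$.
\item[(ii)] It holds on a nonempty finite union $\omega$ of open subintervals of $(0,1)$ if and only if $\ell(\omega)>0$.
\end{itemize}
\end{theorem}

\begin{rmq} We comment on the statements and on the method.
\begin{itemize}
\item The constants \eqref{const} see the normalized measure only through the number $\ell(\omega)$. The reservoirs may be dense, and $\rho$ may be unbounded or vanish outside $\omega$. The order $\log^2(1/\ell(\omega))$ of $K$ is optimal (Remark \ref{sharp}).
\item We interpolate $u(T)$ by the functions \eqref{mon}. For regular weights, such Chebyshev systems, the integral formula for their determinants and their divided differences are classical \cite{KS,Mu}. The same functions generate the series in \cite{MRR}. Evaluation determinants are also used in \cite{ZhX}, where they are compared pointwise with the sine determinant. We do not use a pointwise comparison with a smooth model. The main new points are the upper bound \eqref{ratio} for the ratio of two consecutive determinants and the lower bound $d_n\ge\ell_{4n}$, both valid for every $m$.
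\end{itemize}
\end{rmq}

Section \ref{sec2} sets up the problem, and Section \ref{sec3} proves both theorems. In Section \ref{sec4} we characterize approximate controllability by one impulse and estimate its cost. Section \ref{sec5} treats explicit distributions of reservoirs.

\section{Wellposedness and preliminaries}\label{sec2}

Let $\mathbb L^2=L^2(I,m)$, with real scalars. For an interval $J\subset I$ and $f\in H^1(0,1)$,
\begin{equation}\label{sob}
\sup_J|f|\le\left(\frac1{m(J)}\int_Jf^2\,\d m\right)^{1/2}+\left(|J|\int_J|f'|^2\,\d x\right)^{1/2}.
\end{equation}
Since $m$ has full support, $H^1(0,1)$ embeds injectively, densely and compactly in $\mathbb L^2$. By \eqref{sob}, the form $\int_0^1f'g'\,\d x$ on $H^1(0,1)$ is closed. Let $-\A$ be the associated operator.

\begin{proposition}
The operator $\A$ is self-adjoint, nonpositive and has compact resolvent. For $f\in H^1(0,1)$ and $g\in\mathbb L^2$, we have $\A f=g$ if and only if
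\[
\int_Ig\,\d m=0\qquad\text{and}\qquad f'(x)=\int_{[0,x]}g\,\d m\quad\text{for a.e. }x.
\]
\end{proposition}

\begin{proof}
The first assertion follows from the properties of the form. For the second, insert $v(y)=v(1)-\int_y^1v'\,\d x$ in the identity $\int f'v'\,\d x=-\int gv\,\d m$ and use Fubini's theorem.
\end{proof}

The solutions without control are $u(t)=\e^{t\A}u(0)$, and the mild solution of \eqref{sys} satisfies
\[
\psi(T)=\e^{T\A}\psi^0+\e^{(T-\tau)\A}(\mathds 1_\omega h).
\]
Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\A$, with orthonormal eigenfunctions $e_j$, and let $\mathbb E_\lambda=\operatorname{span}\{e_j:\lambda_j\le\lambda\}$.

For $f\in D(\A^\infty)=\bigcap_jD(\A^j)$, define the generalized derivatives
\[
D_{2j}f=\A^jf\in C(I),\qquad D_{2j+1}f(x)=\int_{[0,x]}\A^{j+1}f\,\d m.
\]
Write $\nu_k$ for Lebesgue measure if $k$ is even, and for $m$ if $k$ is odd. Then
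\begin{gather}
D_kf(y)-D_kf(x)=\int_{(x,y]}D_{k+1}f\,\d\nu_k\qquad(x<y,\ k\ge0),\label{incr}\\
\|D_kf\|_\infty\le\|(-\A)^{(k+1)/2}f\|\qquad(k\ge1).\label{bern}
\end{gather}
For odd $k$, \eqref{bern} is the Cauchy--Schwarz inequality. For even $k\ge2$, the function $D_kf$ has mean zero, so it vanishes somewhere and is bounded by the $L^2(\d x)$-norm of its derivative.

\begin{lemma}\label{len}
We have $1\ge\ell_1(\omega)\ge\ell_2(\omega)\ge\dots\ge\ell(\omega)$. If $m|_\omega$ is not carried by a finite set, then $\ell_n(\omega)>0$ for all $n$. If $\ell(\omega)=0$, then $\ell_n(\omega)\to0$.
\end{lemma}

\begin{proof}
The sequence decreases because nodes may be repeated, and the two outer bounds follow from the Cauchy--Schwarz inequality.

If $m|_\omega$ is not carried by a finite set, it charges $n$ disjoint open subintervals of $(0,1)$. For any choice of nodes, one of them contains no node and so lies in some $J_i$. Hence $\ell_n(\omega)>0$.

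If $\ell(\omega)=0$, then $m|_\omega$ is singular. Given $\eta>0$, there is a finite union $U$ of intervals with $|U|<\eta$ and $m(\omega\setminus U)<\eta$. With their endpoints as nodes, the Cauchy--Schwarz inequality bounds the sum by $2\sqrt\eta$.
\end{proof}

\section{The logarithmic convexity estimate and its converse}\label{sec3}

\subsection{The estimate} Throughout, $B_k=4^k/k!$.

\begin{proof}[Proof of Theorem \ref{thm1}] There are six steps.

\smallskip
\noindent\textbf{Step 1.} We write the determinants as integrals. Let $\tilde\varphi_0=1$ and $\tilde\varphi_{k+1}(x)=\int_{[0,x]}\varphi_k\,\d m$, so that $\varphi_{k+1}(x)=\int_0^x\tilde\varphi_k\,\d y$. Let $\tilde V_N$ be the determinants of the $\tilde\varphi_k$. For $x_1<\dots<x_{N+1}$, subtracting consecutive rows gives
\[
V_{N+1}(\x)=\int_{\prod_i(x_i,x_{i+1}]}\tilde V_N\,\d\mathbf y,\qquad
\tilde V_{N+1}(\x)=\int_{\prod_i(x_i,x_{i+1}]}V_N\,\d m^{\otimes N}.
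\]
By iteration, $V_N(\x)$ is the measure of the set of triangular arrays $(y^k_i)_{1\le i\le k<N}$ such that
\begin{equation}\label{array}
y^{k+1}_i<y^k_i\le y^{k+1}_{i+1},\qquad\text{where }y^N_i=x_i.
\end{equation}
The entries of row $k$ are integrated against $\nu_{N-1-k}$. In particular, $V_N>0$ on increasing tuples.

For $f\in D(\A^\infty)$, let $V^f_{k+1}$ be the determinant $V_{k+1}$ with its last function $\varphi_k$ replaced by $f$. By \eqref{incr}, the same computation expresses $V^f_{k+1}$ as the integral of $D_kf(y^1_1)$ over the arrays. Hence
\begin{equation}\label{dd}
|V^f_{k+1}|\le\|D_kf\|_\infty\,|V_{k+1}|\qquad\text{on }I^{k+1}.
\end{equation}

\smallskip
\noindent\textbf{Step 2.} We claim that, for $x_1<\dots<x_N$ and $x$ in $I$,
\begin{equation}\label{ratio}
|V_{N+1}(\x,x)|\le B_N\,V_N(\x).
\end{equation}
The measure $m$ is a weak limit of probability measures with smooth positive densities. By induction in \eqref{mon}, their monomials converge uniformly to those of $m$. We may therefore assume in this step that $m=\rho\,\d x$ with $\rho$ smooth and positive.

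Let $w_j$ be the density of $\nu_j$. The set of increasing $r$-tuples in $I$, weighted alternately by $\d x$ and $m$, has measure at most
\begin{equation}\label{simplex}
\frac1{\lfloor r/2\rfloor!\,\lceil r/2\rceil!}\le\frac{2^r}{r!},
\end{equation}
as one sees by keeping only the order among variables of the same kind. In particular, $0\le\varphi_r\le2^r/r!$.

Set $P_0(x)=V_{N+1}(\x,x)/V_N(\x)$ and $P_{j+1}=P_j'/w_j$. Then
\[
P_0=\sum_{j=0}^NP_j(0)\,\varphi_j,\qquad P_N=1.
\]
Since $P_0$ vanishes at $x_1,\dots,x_N$, Rolle's theorem produces successively $N-j$ zeros of $P_j$, lying between those already found for $P_{j-1}$. The leftmost ones satisfy $z_0<z_1<\dots<z_{N-1}$. For $x\le z_j$ we have
\[
|P_j(x)|\le\int_x^{z_j}|P_{j+1}|\,w_j\,\d y.
\]
As $z_j<z_{j+1}$, this inequality can be iterated. With \eqref{simplex}, it gives $|P_j(0)|\le2^{N-j}/(N-j)!$. Therefore
\[
|P_0|\le\sum_{j=0}^N\frac{2^{N-j}}{(N-j)!}\,\frac{2^j}{j!}=B_N,
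\]
which is \eqref{ratio}.

\smallskip
\noindent\textbf{Step 3.} We prove that $d_n(\omega)\ge\ell_{4n}(\omega)$. Fix $0<\delta<\ell_{4n}(\omega)/(4n)$, put $\xi_0=0$ and
\[
\xi_j=\sup\left\{x\in[\xi_{j-1},1]:\ (x-\xi_{j-1})\,m\big(\omega\cap(\xi_{j-1},x)\big)\le\delta^2\right\}.
\]
By left continuity, the inequality in braces holds at $x=\xi_j$. If $\xi_{4n}=1$, we would get $\ell_{4n}(\omega)\le4n\delta$, so $\xi_{4n}<1$. Letting $x\downarrow\xi_j$, we see that the cells $G_j=(\xi_{j-1},\xi_j]$ satisfy
\[
|G_j|\,m(\omega\cap G_j)\ge\delta^2,\qquad1\le j\le4n.
\]

By Step 1, $Z_{2n}$ is the measure of the arrays \eqref{array} with $2n$ rows whose last row lies in $\omega$. Even rows are weighted by $m$ and odd rows by $\d x$. The constraints \eqref{array} hold as soon as
\[
y^k_i\in G_{2n-k+2i-1}\qquad(1\le i\le k\le2n).
\]
In this placement, $G_j$ receives $a_j=\lceil\min(j,4n-j)/2\rceil$ variables. They are all weighted by $m$ if $j$ is odd, and all by $\d x$ if $j$ is even.

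A second admissible placement is obtained by moving every variable one cell to the right. Then $G_j$ receives $a_{j-1}$ variables of the opposite kind. We multiply the two resulting lower bounds. Since lengths and masses are at most $1$,
\[
Z_{2n}^2\ge\prod_{j=1}^{4n}\big(|G_j|\,m(\omega\cap G_j)\big)^{\max(a_{j-1},a_j)}.
\]
The sequence $a_0,\dots,a_{4n}$ rises from $0$ to $n$, returns to $0$, and has sum $n(2n+1)$. The exponents thus add up to $n(2n+1)+n=2n(n+1)$. Hence $d_n(\omega)\ge4n\delta$, and the claim follows.

\smallskip
\noindent\textbf{Step 4.} We interpolate at points of $\omega$. All $Z_k$ are positive, since $m|_\omega$ is not carried by a finite set. Let $k\ge1$, $f\in D(\A^\infty)$, $x\in I$ and $x_1<\dots<x_k$ in $\omega$. Write $\hat\x_j$ for $\x$ with $x_j$ removed. Expanding $V^f_{k+1}(\x,x)$ along its last column and using \eqref{dd} and \eqref{ratio}, we obtain
\[
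|f(x)|\,V_k(\x)\le B_{k-1}\sum_{j=1}^k|f(x_j)|\,V_{k-1}(\hat\x_j)+B_k\|D_kf\|_\infty V_k(\x).
\]
We integrate in $\x$. The map $(\x,j)\mapsto(\hat\x_j,x_j)$ is injective and only permutes coordinates, so the integral of the sum is at most $Z_{k-1}\int_\omega|f|\,\d m$. Thus
\begin{equation}\label{interp}
\|f\|_\infty\le Q_k\int_\omega|f|\,\d m+B_k\|D_kf\|_\infty,\qquad Q_k:=\frac{B_{k-1}Z_{k-1}}{Z_k}.
\end{equation}
Note that the last term of the inequality does not depend on $\omega$.

The choice $f=1$ shows that $Q_k\ge1$. Using $(2n)^k/k!\le\e^{2n}$ and $4n\le4^n$, we find
\begin{equation}\label{prodB}
(4n)^{2n(n+1)}\prod_{k=0}^{2n-1}B_k=(4n)^{3n}\prod_{k=0}^{2n-1}\frac{(16n)^k}{k!}\le(64\e^2)^{2n^2}\le500^{2n(n+1)}.
\end{equation}
The product $Q_1\cdots Q_{2n}$ telescopes, and by \eqref{prodB} it is at most $(500/d_n(\omega))^{2n(n+1)}$. Consequently, one of the $n+1$ integers $k\in[n,2n]$ satisfies
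\begin{equation}\label{goodk}
Q_k\le\big(500/d_n(\omega)\big)^{2n}.
\end{equation}

\smallskip
\noindent\textbf{Step 5.} We apply \eqref{interp} to $f=u(T)$ with this $k$. Put $\lambda=(n/25)^2$ and $s=(k+1)/2$. Since $n\ge C_0/T$, we have $\lambda T\ge1.6\,n\ge s$, so $\xi\mapsto\xi^s\e^{-\xi T}$ decreases on $[\lambda,\infty)$. Splitting the spectrum at $\lambda$ in \eqref{bern} gives
\[
\|D_ku(T)\|_\infty\le\lambda^s\left(\|u(T)\|+\e^{-\lambda T}\|u(0)\|\right).
\]
Moreover,
\[
B_k\lambda^s\le\frac n{25}\left(\frac{4\e n}{25k}\right)^k\le\frac n{25}\,2^{-n}\le\frac12.
\]
Since $\|u(T)\|\le\|u(T)\|_\infty$, we can absorb this term and obtain
\[
\|u(T)\|_\infty\le2Q_k\int_\omega|u(T)|\,\d m+\e^{-\lambda T}\|u(0)\|.
\]
Together with \eqref{goodk}, this proves \eqref{main}.

\smallskip
\noindent\textbf{Step 6.} Suppose that $d_n(\omega)\ge d$ for all $n$, where $d\in(0,1]$. If $\ell(\omega)>0$, then $d=\ell(\omega)$ is admissible by Step 3 and Lemma \ref{len}. For $u(0)\ne0$, set
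\[
\gamma=2\log\frac{C_0}d,\quad\theta=\frac{1-\beta}\beta,\quad X=\log\frac{2\|u(0)\|}{\|u(T)\|},\quad n=\left\lceil\frac{C_0}T+\sqrt{\frac{C_0X}T}\,\right\rceil.
\]
The last term of \eqref{main} is then at most $\frac12\|u(T)\|$, so $\|u(T)\|\le2\e^{\gamma n}\|u(T)\|_\omega$. By Young's inequality,
\[
\gamma n\le\gamma+\frac{C_0}T\left(\gamma+\frac{\gamma^2}{4\theta}\right)+\theta X.
\]
Hence $\|u(T)\|^{1+\theta}\le\mu\,\e^{K/T}\|u(T)\|_\omega\|u(0)\|^\theta$, with $\mu$ and $K$ given in terms of $\gamma$ by \eqref{const}. As $1+\theta=1/\beta$, this is \eqref{LC}.
\end{proof}

\subsection{Functions that are small on the observation set}
In what follows, $c$ and $C$ are positive constants that may change from line to line. Unless otherwise stated, they depend only on $m$ and $\omega$.

\begin{lemma}\label{heavy}
Let $S\subset I$ be an interval with $\ell(S)>0$. There is $\eta>0$ such that, for every $N$, at least $\eta N$ of the $N$ equal open subintervals of $S$ have mass at least $\eta/N$. We call them \emph{heavy}. Moreover, if $\ell(I)>0$, then $\lambda_n\le Cn^2$ with $C=C(m)$.
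\end{lemma}

\begin{proof}
For small $t>0$, the set $S\cap\{\rho\ge t\}$ has Lebesgue measure at least $2t|S|$. At least $tN$ subintervals meet it in measure at least $t|S|/N$, so $\eta=t^2|S|$ works.

Now take $S=I$ and $N=\lceil3(n+1)/\eta\rceil$, and keep every third heavy interval. To each one, associate the trapezoidal function equal to $1$ on it and decreasing to $0$ across its neighbours. We get at least $n+1$ functions with non-overlapping supports and Rayleigh quotients at most $2N^2/\eta$. The min-max principle concludes.
\end{proof}

\begin{lemma}\label{chain}
Let $\omega\subset(0,1)$ be open and nonempty, and $p\ge1$. Let $\Theta$ be the measure of the set of strictly increasing $4p$-tuples in $\omega$, weighted alternately by $\d x$ and $m$, starting with either. Then
\[
\Theta\le\big(2\e\,\ell_p(\omega)/p^2\big)^{2p}.
\]
\end{lemma}

\begin{proof}
Take $J_1,\dots,J_p$ as in the definition of $\ell_p(\omega)$. Set $l_i=|J_i|$, $m_i=m(\omega\cap J_i)$ and $\sigma=\sum_i\sqrt{l_im_i}\in(0,1]$. We sort the tuples by the number of variables of each kind that fall in each $J_i$ and on each interior node. Up to a null set, a node carries at most one variable, weighted by $m$. In $J_i$, the numbers $r,r'$ of variables of the two kinds differ by at most one. For $s>0$,
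\[
\sum_{|r-r'|\le1}\frac{(sl_i)^r(sm_i)^{r'}}{r!\,r'!}\le(1+sl_i+sm_i)\,\e^{2s\sqrt{l_im_i}}.
\]
With $y$ running over the distinct interior nodes, it follows that
\[
s^{4p}\,\Theta\le\e^{2s\sigma}\prod_i(1+sl_i+sm_i)\prod_y\big(1+s\,m(\{y\})\big)\le\e^{2s\sigma}\left(1+\frac sp\right)^{2p}.
\]
The last step is the arithmetic-geometric mean inequality: there are at most $2p$ factors, and the lengths and masses add up to at most $2$. The choice $s=p/\sigma$ gives $\Theta\le(2\e\sigma/p^2)^{2p}$. It remains to take the infimum over the nodes.
\end{proof}

\begin{lemma}\label{quasi}
Let $\omega$ be the union of $q\ge1$ disjoint nonempty open subintervals of $(0,1)$, and assume $\ell(I\setminus\omega)>0$. For every $p\ge1$, each of the bounds
\[
\text{\rm(a)}\quad\|f\|_\omega\le\big(C\ell_p(\omega)\big)^{2p},\qquad\qquad\text{\rm(b)}\quad\|f\|_\omega\le C\e^{-cp}
\]
is satisfied by some $f\in\mathbb E_{Cp^2}$ with $\int_If\,\d m=1$ and $\|f\|\le Cp$. In case {\rm(a)}, $C$ depends only on $m$ and $q$.
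\end{lemma}

\begin{proof}
(a) Let $n=4pq$. In each component of $\omega$, pick a point $z_j$ that is not an atom of $m$. We first find $g\in\mathbb E_{\lambda_n}$ such that
\begin{equation}\label{flat}
g\ge0,\qquad\|g\|=1,\qquad D_kg(z_j)=0\quad(0\le k<4p,\ 1\le j\le q).
\end{equation}
Suppose that $m$ has a smooth positive density. Sturm's theorem (see \cite{BH}) states that a nontrivial combination of the Neumann eigenfunctions $e_0,\dots,e_n$ has at most $n$ zeros in $(0,1)$, counted with multiplicity. By counting dimensions, some nontrivial combination vanishes to order $4p$ at every $z_j$. These orders are then exact and even, and there is no other zero in $(0,1)$. So a multiple of it satisfies \eqref{flat}.

In general, approximate $m$ weakly by probability measures $m^{(i)}$ with smooth positive densities. The min-max principle gives $\limsup_i\lambda_n(m^{(i)})\le\lambda_n$. By \eqref{sob}, the first $n+1$ normalized eigenfunctions are bounded in $H^1(0,1)$. Along a subsequence they converge uniformly and weakly in $H^1$, while their eigenvalues and the coefficients of $g^{(i)}$ converge. The limits are orthonormal eigenfunctions of $-\A$ with eigenvalues at most $\lambda_n$. All conditions in \eqref{flat} pass to the limit; for odd $k$, this uses $m(\{z_j\})=0$.

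We now apply \eqref{incr} $4p$ times, starting from $z_j$. Ties between consecutive variables are negligible, since one of the two is weighted by $\d x$. By \eqref{bern} and Lemma \ref{chain},
\[
\sup_\omega g\le\lambda_n^{2p+1/2}\big(2\e\,\ell_p(\omega)/p^2\big)^{2p}.
\]
On the other hand, $g\ge0$ and \eqref{sob} give $\int g\,\d m\ge1/\|g\|_\infty\ge(1+\sqrt{\lambda_n})^{-1}$. Since $\lambda_n\le Cp^2$, the function $f=g/\int g\,\d m$ has the required properties.

(b) We truncate a heat flow started away from $\omega$, in the spirit of \cite{JL}, and estimate it by the weight method of \cite{Da}. The set $I\setminus\omega$ contains three adjacent intervals $S_-<S<S_+$ of positive optical length. Apply Lemma \ref{heavy} to $S_\pm$ with $N=p$.

Let $\chi$ be the continuous function that vanishes on $S$, increases linearly by $1/2$ across each heavy interval as one moves away from $S$, and is locally constant elsewhere. Then $\chi\ge c_1p$ on $\omega$, with $c_1>0$. On a heavy interval $J$, \eqref{sob} gives
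\[
\int_J|\chi'|^2v^2\,\d x\le\frac{\sup_Jv^2}{4|J|}\le C_1p^2\int_Jv^2\,\d m+\frac12\int_J|v'|^2\,\d x.
\]
Let $u(t)=\e^{t\A}\mathds 1_S/m(S)$ and $v=\e^\chi u$. Then
\[
\frac12\frac{\d}{\d t}\|v\|^2=\int_0^1\left(|\chi'|^2v^2-|\partial_xv|^2\right)\d x\le C_1p^2\|v\|^2.
\]
At time $t=c_1/(2C_1p)$, we get $\|u(t)\|_\omega\le m(S)^{-1/2}\e^{-c_1p/2}$. Let $f$ be the orthogonal projection of $u(t)$ on $\mathbb E_{p^2}$. It has mean $1$ and norm at most $m(S)^{-1/2}$, and $\|f-u(t)\|\le m(S)^{-1/2}\e^{-p^2t}$. This proves (b).
\end{proof}

\subsection{The converse}

\begin{proof}[Proof of Theorem \ref{thm2}]
If $\inf_nd_n(\omega)>0$ or $\ell(\omega)>0$, then $m|_\omega$ is not carried by a finite set, and Step 6 above gives \eqref{LC}.

Conversely, assume \eqref{LC} and let $\theta=(1-\beta)/\beta$. For $f\in\mathbb E_\lambda$, the solution with $u(T)=f$ satisfies $\|u(0)\|\le\e^{\lambda T}\|f\|$. Optimizing in $T$, as in \cite{PWX}, we obtain
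\begin{equation}\label{spec}
\|f\|\le\mu\,\e^{2\sqrt{K\theta\lambda}}\,\|f\|_\omega,\qquad f\in\mathbb E_\lambda.
\end{equation}
In the rest of this proof, constants may also depend on $\mu$, $K$ and $\beta$.

(i) Let $N=2n$, $R=1+\sqrt{\lambda_{N-1}}$ and $F(\x)=\det(e_{j-1}(x_i))_{i,j=1}^N$. Lemma \ref{heavy} gives $R\le CN$. By \eqref{spec}, the eigenvalues of the Gram matrix of $e_0,\dots,e_{N-1}$ in $L^2(\omega,m)$ are at least $\e^{-CN}$. Expanding its determinant, we get
\[
\e^{-CN^2}\le\int_{\{\x\in\omega^N:\ x_1<\dots<x_N\}}F^2\,\d m^{\otimes N}.
\]
By \eqref{sob} and \eqref{bern}, $\|D_ke_j\|_\infty\le R^{k+1}$ for $k\ge0$ and $j<N$. In particular, $|F|\le N!\,R^N$.

For a second bound, consider the divided difference $(V^f_i/V_i)(x_1,\dots,x_i)$. It is a linear combination of $f(x_1),\dots,f(x_i)$, in which $f(x_i)$ has the coefficient $V_{i-1}/V_i$. Row operations therefore give
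\[
\frac{F(\x)}{V_N(\x)}=\det\left(\frac{V_i^{e_{j-1}}}{V_i}(x_1,\dots,x_i)\right)_{i,j=1}^N.
\]
By \eqref{dd}, row $i$ is bounded by $R^i$, so $|F|\le N!\,R^{N(N+1)/2}V_N$. Multiplying the two bounds,
\[
\e^{-CN^2}\le(N!)^2R^{N(N+3)/2}Z_N=(N!)^2R^{N/2}\left(\frac{R\,d_n(\omega)}{2N}\right)^{N(N+2)/2}.
\]
Since $R\le CN$, it follows that $d_n(\omega)\ge c$.

(ii) Suppose that $\ell(\omega)=0$. Then $\ell(I\setminus\omega)>0$. The function of Lemma \ref{quasi}(a) has $\|f\|\ge1$, and \eqref{spec} gives
\[
1\le\mu\,\e^{Cp}\big(C\ell_p(\omega)\big)^{2p}\qquad\text{for all }p.
\]
This is impossible, because $\ell_p(\omega)\to0$ by Lemma \ref{len}.
\end{proof}

\begin{rmq}\label{sharp}
Take $m=\d x$ and a short open interval $\omega$, so that $\ell_p(\omega)=\ell(\omega)=|\omega|$ for $p\ge3$. Insert the function of Lemma \ref{quasi}(a) in \eqref{spec} and let $p\to\infty$. We obtain $K\ge c\,\frac\beta{1-\beta}\log^2(1/|\omega|)$ with an absolute constant $c$. Hence the order of $K$ in \eqref{const} cannot be improved as $\ell(\omega)\to0$.
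\end{rmq}

\section{Approximate impulse controllability and its cost}\label{sec4}

We use the notions of \cite{QW,CGMZ}.

\begin{defi}
We call \eqref{sys} \emph{approximately controllable} if, for all $\varepsilon>0$ and $\psi^0\in\mathbb L^2$, some $h\in L^2(\omega,m)$ gives $\|\psi(T)\|\le\varepsilon\|\psi^0\|$. The \emph{cost} is
\[
\mathcal K(T,\varepsilon)=\sup_{\|\psi^0\|=1}\inf\big\{\|h\|_\omega:\ \|\psi(T)\|\le\varepsilon\big\}.
\]
\end{defi}

For two end reservoirs, the cost is bounded in \cite{CGMZ} by a power of $1/\varepsilon$. In general it is governed by the sequence $\ell_n(\omega)$.

\begin{theorem}\label{thm3}
Let $0<\tau<T$. For $\varepsilon\in(0,1)$, put $\Lambda=\sqrt{\log(1/\varepsilon)/(T-\tau)}$.
\begin{itemize}
\item[(i)] System \eqref{sys} is approximately controllable if and only if $m|_\omega$ is not carried by a finite set. In this case,
\[
\mathcal K(T,\varepsilon)\le\left(\frac{C_0}{\ell_{4n}(\omega)}\right)^{2n},\qquad n=\left\lceil\frac{C_0}{T-\tau}+\sqrt{C_0}\,\Lambda\right\rceil.
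\]
\item[(ii)] Let $\omega$ be a nonempty finite union of open subintervals of $(0,1)$ with $\ell(I\setminus\omega)>0$. There are $c,C>0$, depending only on $m$ and $\omega$, such that for $\varepsilon<\varepsilon_0(m,\omega,T-\tau)$,
\[
c\Lambda\log\frac{\e}{\ell_{\lceil c\Lambda\rceil}(\omega)}\le\log\mathcal K(T,\varepsilon)\le C\Lambda\log\frac{\e}{\ell_{\lceil C\Lambda\rceil}(\omega)}.
\]
For such $\omega$, we have $\mathcal K(T,\varepsilon)=O(\varepsilon^{-\delta})$ for some $\delta>0$ if and only if $\log(1/\ell_n(\omega))=O(n)$.
\end{itemize}
\end{theorem}

\begin{proof}
We start with the usual duality. Let $\mathbb B$ be the closed unit ball of $\mathbb L^2$. By weak compactness, $\mathcal K(T,\varepsilon)\le\kappa$ means that $\e^{T\A}\mathbb B$ is contained in the closed convex set $\kappa\,\e^{(T-\tau)\A}\mathds 1_\omega\mathbb B+\varepsilon\mathbb B$. Comparing support functions, this is equivalent to
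\begin{equation}\label{dual}
\|\e^{T\A}z\|\le\kappa\,\|\e^{(T-\tau)\A}z\|_\omega+\varepsilon\|z\|\qquad\text{for all }z\in\mathbb L^2.
\end{equation}

(i) If $m|_\omega$ is not carried by a finite set, apply \eqref{main} at time $T-\tau$ with the stated $n$. Since $\|\e^{T\A}z\|\le\|\e^{(T-\tau)\A}z\|$, we obtain \eqref{dual} with $\kappa=(C_0/\ell_{4n}(\omega))^{2n}$.

Otherwise $L^2(\omega,m)$ has finite dimension, so $\|\e^{(T-\tau)\A}z\|_\omega=0$ for some $z\ne0$. For $\psi^0=z$ and every $h$, we then have $\langle\psi(T),z\rangle=\|\e^{T\A/2}z\|^2>0$. Thus $\psi(T)$ stays away from $0$.

(ii) The upper bound follows from (i) and the monotonicity of $\ell_n(\omega)$. For the lower bound, take $f$ from Lemma \ref{quasi}, and let $z\in\mathbb E_{Cp^2}$ satisfy $\e^{(T-\tau)\A}z=f$. The semigroup preserves the mean, so $\|\e^{T\A}z\|\ge1$. By \eqref{dual},
\[
1\le\mathcal K(T,\varepsilon)\,\|f\|_\omega+C\varepsilon p\,\e^{Cp^2(T-\tau)}.
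\]
Choose $p=\lceil c_2\Lambda\rceil$ with $Cc_2^2=1/2$. For small $\varepsilon$, the last term is at most $1/2$. The two cases of Lemma \ref{quasi} give
\[
\log\big(2\mathcal K(T,\varepsilon)\big)\ge\max\left\{2p\log\frac1{C\ell_p(\omega)},\ cp-C\right\}.
\]
For large $p$, a suitable convex combination of these two numbers is at least $c\,p\log(\e/\ell_p(\omega))$. This gives the lower bound after decreasing $c$. The last assertion follows because $\log(1/\varepsilon)=(T-\tau)\Lambda^2$.
\end{proof}

\section{Examples}\label{sec5}

\subsection{Integrable coefficients}
Consider $\varrho\,\partial_tu=\partial_x(\kappa\,\partial_xu)$ on $(a,b)$ with insulated ends, where $\varrho$ and $1/\kappa$ are integrable and positive almost everywhere. The variable $y=\int_a^x\d s/\kappa(s)$ reduces this equation to ours. After normalization,
\[
\ell(\omega)=\left(\int_a^b\varrho\,\d x\int_a^b\frac{\d x}\kappa\right)^{-1/2}\int_\omega\sqrt{\varrho/\kappa}\,\d x.
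\]
Thus \eqref{LC} holds on every Borel set of positive Lebesgue measure, and $\log\mathcal K(T,\varepsilon)\le C\Lambda$ for small $\varepsilon$. Adding reservoirs of finite total capacity $M$, at the ends or inside, only replaces $\int\varrho$ by $M+\int\varrho$ in the normalization.

\subsection{Reservoirs on a wire without heat capacity}
Let $(y_k)=(\frac12,\frac14,\frac34,\frac18,\frac38,\dots)$ list the dyadic points of $(0,1)$. The first $N$ of them are at distance at least $1/(2N)$ from each other and from the ends. For a positive, nonincreasing and summable sequence $(\gamma_k)$, let
\[
m=c_*\Big(\mathds 1_{(1/2,1)}\,\d x+\sum_{k\ge1}\gamma_k\delta_{y_k}\Big),\qquad\Gamma_n=c_*\sum_{k\ge n}\gamma_k,
\]
where $c_*$ normalizes $m$. Let $\omega\subset(0,1/2)$ be a nonempty open interval. The system is approximately controllable by Theorem \ref{thm3}, but \eqref{LC} fails on $\omega$ by Theorem \ref{thm2}.

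To estimate the cost, we note that for a suitable integer $L=L(\omega)$,
\[
\sqrt{\frac{c_*\gamma_{Ln}}{2Ln}}\le\ell_n(\omega)\le\sqrt{\Gamma_n}.
\]
The upper bound is obtained with the nodes $y_1,\dots,y_{n-1}$. For the lower bound, choose $L$ such that $\omega$ contains $n$ of the points $y_1,\dots,y_{Ln}$. The open intervals of length $1/(2Ln)$ centered at these points are disjoint, so one of them contains no node. Theorem \ref{thm3}(ii) now gives the following orders as $\varepsilon\to0$, for fixed $T$ and $\tau$.

\begin{center}
\begin{tabular}{ccc}
\toprule
$\gamma_k$ & order of $\log(1/\ell_n(\omega))$ & order of $\log\mathcal K(T,\varepsilon)$\\
\midrule
$k^{-\alpha}$, $\alpha>1$ & $\log n$ & $\sqrt{\log(1/\varepsilon)}\,\log\log(1/\varepsilon)$\\[1mm]
$\e^{-k^\alpha}$, $\alpha>0$ & $n^\alpha$ & $(\log(1/\varepsilon))^{(1+\alpha)/2}$\\
\bottomrule
\end{tabular}
\end{center}

For $\gamma_k=\e^{-k}$, the cost lies between two positive powers of $1/\varepsilon$. For $\gamma_k=\e^{-k^\alpha}$ with $\alpha>1$, it exceeds every such power.

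\subsection{Observing the reservoirs only}
Now let the whole bar have a heat capacity, and observe only the reservoirs:
\[
m=c_*\Big(\d x+\sum_{k\ge1}\gamma_k\delta_{y_k}\Big),\qquad\gamma_k=\e^{-k^\alpha}\ (\alpha>0),\qquad\omega=\{y_k:k\ge1\}.
\]
We claim that \eqref{LC} holds on this countable set if and only if $\alpha\le1$. Since $\ell(\omega)=0$, this shows that Theorem \ref{thm2}(ii) does not extend to Borel sets.

As $m\ge c_*\,\d x$ and $c_*\le1$, the array formula \eqref{array} and the Vandermonde determinant give
\[
V_N(\x)\ge\prod_{i<j}c_*\frac{x_j-x_i}{j-i}.
\]
Using only the tuple formed by $y_1,\dots,y_N$, we find $Z_N\ge(c_*\gamma_N)^N(c_*/(2N))^{N(N-1)/2}$. In the other direction, \eqref{ratio} gives $V_N\le B_0\cdots B_{N-1}$, and the increasing $N$-tuples in $\omega$ have measure at most $\Gamma_1\cdots\Gamma_N$, with $\Gamma_n$ defined as above. With $N=2n$ and \eqref{prodB}, we obtain
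\[
c\,\gamma_{2n}^{1/(n+1)}\le d_n(\omega)\le500\,\Gamma_n^{1/(2n)}.
\]
The left side is bounded below if $\alpha\le1$, and the right side tends to $0$ if $\alpha>1$. The claim follows from Theorem \ref{thm2}(i).

\section{Conclusions and remarks}

The logarithmic convexity estimate for dynamic boundary conditions survives any distribution of reservoirs of finite total capacity, provided that the observation set has positive optical length. If the bar has positive optical length but an observed open interval has none, the estimate fails. One impulse on that interval still gives approximate controllability, and its cost reflects the decay of $\ell_n(\omega)$.

Some questions are not settled here. For purely singular $m$, Theorems \ref{thm1} and \ref{thm3}(i) apply, but we do not characterize \eqref{LC}, because the converse uses $\lambda_n\le Cn^2$. The two bounds of Theorem \ref{thm3}(ii) involve different constants, so they give the exact order of $\log\mathcal K$ only when $\ell_n(\omega)$ decays regularly enough, as in Section \ref{sec5}. Finally, the proof relies on the order of the real line and on coefficients that do not depend on time.

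\end{document}
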